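# How Many Cuts Does Anytime Interval Pattern Mining Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime subgroup discovery can explore numerical data by refining a discretization. The specificity of a discretization is the largest distance from an interval pattern to the closest pattern it can express. With $p$ attributes, quantile cuts reach specificity $\varepsilon$ with $O(p^2/\varepsilon)$ cuts in total. We ask whether a better placement can reduce this number on every dataset, and prove three results. (i) If $\varepsilon$ is small enough in terms of $p$, the answer is no: some large tie-free datasets need $(1-o(1))p^2/\varepsilon$ cuts, which matches equal-frequency binning including the constant. (ii) If $\varepsilon$ is fixed and $p$ grows, the answer is yes: a simple anytime rule needs only $o(p^2)$ cuts. (iii) The saving is never polynomial: for every fixed $\varepsilon<1/2$, some datasets need $p^{2-o(1)}$ cuts. The last two results come from reductions, in both directions, to a variant of the Ruzsa–Szemerédi problem on induced matchings.

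**Keywords:** Subgroup discovery, Anytime algorithms, Discretization, Ruzsa–Szemerédi graphs

## 1 Introduction

We study how finely a numerical dataset must be discretized so that no interval pattern is lost. An interval pattern is a conjunction of range conditions on the attributes, and a coarse discretization can hide the interesting ones [15]. The algorithm `RefineAndMine` of Belfodil, Belfodil and Kaytoue [6] deals with this by adding cut points progressively. At each step it bounds its *specificity*, the distance between the patterns of the full search space and those already available. This bound is shown in [6] to be non-increasing. It is not determined there how many cuts a given specificity requires, or whether some cut selection strategy reaches it faster than plain binning.

The known general answer uses quantiles. A pattern on $p$ attributes has $2p$ faces, and each can be rounded at cost $\varepsilon/(2p)$. This takes $O(p^2/\varepsilon)$ cuts, as in the grid covers of Matheny and Phillips [16]. The bound can be very wasteful. For the uniform distribution on the cube, Doerr, Gnewuch and Srivastav [7,12] approximate all anchored boxes with a grid of $O(p\log p/\varepsilon)$ cuts. Multivariate discretization methods [3,17] also aim to exploit the joint distribution of the attributes. One may therefore hope that a nearly linear number of well-placed cuts is always enough. We know of no earlier superlinear lower bound for arbitrary data, and of no improvement on the quantile bound.

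Let $K(p,\varepsilon)$ be the number of cuts needed in the worst case. We show that it has two regimes. For small $\varepsilon$, equal-frequency binning is asymptotically optimal in the worst case over large tie-free datasets (Theorem 3). This holds for fixed $p$ as $\varepsilon\to0$, and for growing $p$ once $\varepsilon\le\exp(-c\sqrt{\log p\log\log p})$, with $c$ a large constant. For fixed $\varepsilon<1/2$ and $p\to\infty$, it is no longer optimal, but it misses by only a factor $p^{o(1)}$ (Theorems 2 and 4):

$$p^{\,2-O(1/\log\log p)}\;\le\;K(p,\varepsilon)\;\le\;\frac{p^2}{2^{\Omega(\log^* p)}}.$$

The upper bound is attained by an anytime rule that does not know $\varepsilon$. No method that sees only the marginal distributions can achieve $o(p^2)$ for $\varepsilon<1/8$ (Proposition 7). We do not close the gap between the two bounds. We show that it is a gap in extremal graph theory: hard datasets correspond to dense graphs that split into few *triangular* matchings, which generalize the induced matchings of Ruzsa and Szemerédi [18].

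Sec. 2 gives the definitions. Sec. 3 presents the refinement rule and Sec. 4 its guarantees. Sec. 5 gives the lower bounds, and Sec. 6 discusses what remains open. All proofs are in Appendix A.

## 2 Preliminaries

**Input.** A *dataset* is a finite set $\mathcal G$ of objects with attributes $m_1,\dots,m_p:\mathcal G\to\mathbb R$. It is *tie-free* if every attribute is injective. Unless stated otherwise, $\mu$ is the uniform distribution on $\mathcal G$. Class labels are introduced in Sec. 4.3. A *pattern* $d\in\mathcal D$ is a product of $p$ intervals, and its *extent* $ext(d)$ is the set of objects it contains. We write $\log$ for the binary logarithm, and $\log^*x$ for the number of applications of $\log$ needed to bring $x$ to at most $1$.

**Discretizations and specificity.** A cut set $C=(C_k)_{1\le k\le p}$ consists of finite sets $C_k\subseteq\mathbb R$, and $|C|=\sum_k|C_k|$. The points of $C_k$ divide the line into *bins*, closed on the left and open on the right. The set $\mathcal D_C$ consists of the patterns whose intervals are unions of bins, including the empty pattern. Following Eq. (1) of [6], applied to all patterns, we define

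$$spec(C)=\sup_{d\in\mathcal D}\ \min_{c\in\mathcal D_C}\ \mu\big(ext(d)\,\Delta\,ext(c)\big).$$

The same definition applies to any probability distribution $\mu$ on $\mathbb R^p$.

**Definition 1.** $K(p,\varepsilon)$ is the least integer such that every dataset with $p$ attributes has a cut set $C$ with $|C|\le K(p,\varepsilon)$ and $spec(C)\le\varepsilon$.

The empty and the full pattern already give specificity at most $1/2$, so only $\varepsilon<1/2$ is of interest. Proposition 1 records the standard quantile bound with explicit constants.

**Proposition 1.** *We have $K(p,\varepsilon)\le2p^2/\varepsilon$. On a tie-free dataset, equal-frequency binning with $\lceil p/\varepsilon\rceil$ bins per attribute uses fewer than $p^2/\varepsilon$ cuts and has specificity at most $\varepsilon+p/|\mathcal G|$.*

**Borders and width.** The *weight* of a bin $J$ of attribute $k$ is $\mu(m_k\in J)$. The bin is *mixed* if it contains at least two distinct values of $m_k$. A nonempty pattern $c\in\mathcal D_C$ has $2p$ *sides*, a left and a right one for each attribute. Its *border bin* on a side is the first, respectively last, bin of the corresponding interval. Let $border(c)$ be the set of objects of $ext(c)$ that lie in a mixed border bin of $c$. Removing these bins is the *core* operation of [6]. We put

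$$width(C)=\max_{c\in\mathcal D_C}\mu(border(c)).$$

**Proposition 2.** *If $A$ is a nonempty extent and $c$ is the smallest pattern of $\mathcal D_C$ covering $A$, then $ext(c)\setminus A\subseteq border(c)$. Hence $spec(C)\le width(C)$. Adding cuts never increases the width.*

**Triangular matchings.** Let $E\subseteq X\times Y$ be a bipartite graph. A matching of $E$ is *triangular* if its edges can be listed as $(x_1,y_1),\dots,(x_r,y_r)$ so that

$$(x_i,y_j)\in E\ \Longrightarrow\ i\le j.$$

Every induced matching is triangular. In bipartite graphs, triangular matchings are the uniquely restricted matchings of Golumbic, Hirst and Lewenstein [14], and partitions into such matchings are studied in [2]. They differ from the ordered Ruzsa–Szemerédi graphs of [4], where the order is between matchings and not within a matching.

## 3 Anytime Refinement of the Widest Border

**Splitting a bin.** Let a mixed bin contain the values $v_1<\dots<v_r$, and let $v_j$ be a weighted median of them. To *split* the bin, add the cut $v_j$ if $j>1$ and the cut $v_{j+1}$ if $j<r$. This adds one or two cuts. Every mixed piece has at most half the weight of the original bin.

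**The refinement rule.** Each round of Algorithm 1 makes two moves. The first keeps all mixed bins light, as equal-frequency binning does. The second uses the joint distribution and refines the pattern whose border is heaviest. The rule can replace the cut selection of `RefineAndMine`, and it can be interrupted after any round with $width(C)$ as a certificate.

```
Algorithm 1: SplitBorders
Input: a dataset with p attributes and a distribution μ on its objects
1  C ← no cuts
2  while some bin is mixed do
3      for each attribute with a mixed bin, split its heaviest mixed bin
4      choose a nonempty c ∈ D_C maximizing μ(border(c))
5      split every mixed border bin of c
```

**Proposition 3.** *After $T\ge1$ rounds, $|C|\le6pT$ and every mixed bin has weight at most $2/T$. In particular, $width(C)\le4p/T$.*

So the rule always meets the quantile bound up to a constant factor. Proposition 3 says nothing when $T\le4p$, and this is the range in which line 4 helps.

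## 4 Anytime Refinement with Guarantees

Everything in Secs. 4.1 and 4.2 holds for an arbitrary distribution $\mu$ on $\mathcal G$.

### 4.1 From wide borders to dense graphs

Suppose that the width stays large for many rounds. Join an object to a pattern chosen in line 4 when the object lies on its border. A pattern cannot contain objects beyond its own border, so each side orders its edges into triangular matchings.

**Proposition 4.** *Suppose that $width(C)>\varepsilon$ after $2T$ rounds of Algorithm 1, where $T\ge1$. Then some bipartite graph with $T$ vertices in each part and more than $\varepsilon T^2/4$ edges can be partitioned into at most $128p^2/(\varepsilon T)$ triangular matchings.*

### 4.2 Bounding the number of cuts

Ruzsa and Szemerédi [18] proved that a dense graph cannot be partitioned into linearly many induced matchings. Fox's removal lemma [9] makes this quantitative. The usual reduction to triangle removal needs the matchings to be induced, whereas the endpoints of a triangular matching may span quadratically many edges. We prove that the conclusion holds nevertheless, with a bound of the same type as Fox's. The proof adapts his entropy increment idea and uses the weak regularity lemma of Frieze and Kannan [11].

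**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $D\ge2$. If a bipartite graph with $N$ vertices in each part and at least $N^2/D$ edges can be partitioned into at most $DN$ triangular matchings, then $\log^*N\le c_0\log D$.*

**Theorem 2.** *There is an absolute constant $c_1>0$ such that the following holds for all large $p$, with $S=2^{c_1\log^*p}$. On every dataset with $p$ attributes, Algorithm 1 reaches width at most $1/S$ using at most $6p^2/S$ cuts. In particular, for every fixed $\varepsilon>0$,*

$$K(p,\varepsilon)\le p^2/2^{\Omega(\log^*p)}=o(p^2).$$

### 4.3 Carrying the bounds over to `RefineAndMine`

Now let $\mathcal G$ be partitioned into nonempty sets $\mathcal G^+$ and $\mathcal G^-$ of positive and negative objects. We use the following notions from [6].

- A pattern is `cotp` if it is the smallest pattern of its search space covering its positives.
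- An extent is *relevant* if no other extent has a superset of its positives and a subset of its negatives.
- The *relevant cuts* $C^{rel}$ are the class boundary points [8]. Every relevant extent is an extent of $\mathcal D_{C^{rel}}$.
- For $C\subseteq C^{rel}$, the pattern $core(c)$ is obtained from $c\in\mathcal D_C$ by removing the border bins that have a relevant cut in their interior.

Let $spec^+(C)$ be the specificity with $d$ restricted to relevant patterns and $c$ to `cotp` patterns of $\mathcal D_C$. This is the quantity bounded in Theorem 2 of [6]. For the informedness measure, Theorem 1 of [6] bounds the loss in quality by

$$\overline{accuracy}(C)=\max_{c\ \mathtt{cotp}}\ \frac{|(ext(c)\setminus ext(core(c)))\cap\mathcal G^-|}{|\mathcal G^-|}.$$

**Proposition 5.**

1. *Given a labeled dataset, replace each value by the index of its bin for $C^{rel}$. Run Algorithm 1 with $\mu$ the average of the uniform distributions on $\mathcal G$ and $\mathcal G^-$. Then only relevant cuts are added, and both $spec^+(C)$ and $\overline{accuracy}(C)$ are at most $2\,width(C)$.*
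2. *Given an unlabeled dataset, replace each object by a positive and a negative copy. Then $spec^+(C)=spec(C)\le\overline{accuracy}(C)$ for every $C\subseteq C^{rel}$.*

Thus Theorem 2 applies to both quantities up to a factor $2$, and so do all lower bounds on $K(p,\varepsilon)$ below, without loss. Our certificate for $spec^+$ is the width. We make no claim about the rate at which the particular upper estimate $\overline{specificity}$ of [6] decreases.

## 5 Worst-Case Study

The lower bounds hold for every cut set, however it is computed. The first one matches the second part of Proposition 1. Its construction uses lattice points on a sphere, as in [5,18], and makes all $2p$ faces of a pattern costly to round at once.

**Theorem 3.** *Let $p\ge1$ and $n\ge3$ be integers, let $0<\delta<1/2$, and suppose that*

$$0<\varepsilon\le\delta\Big(\frac{\delta}{6n}\Big)^{n}p^{-2/(n-2)}.$$

*Then there are arbitrarily large tie-free datasets with $p$ attributes on which specificity $\varepsilon$ requires at least $(1-2\delta)p^2/\varepsilon$ cuts.*

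For fixed $p$, take $n=3$ and let $\delta$ tend to $0$ slowly with $\varepsilon$. For growing $p$, take $\delta=1/\log p$ and $n=2+\lceil\sqrt{\log p/\log\log p}\,\rceil$. The hypothesis then holds whenever $\varepsilon\le\exp(-c\sqrt{\log p\log\log p})$ for a suitable constant $c$, and so for $\varepsilon\le p^{-\gamma}$ with any fixed $\gamma>0$. In both cases $(1-o(1))p^2/\varepsilon$ cuts are necessary.

By Theorem 2, some restriction on $\varepsilon$ is unavoidable here. For larger $\varepsilon$ we use a converse of Proposition 4.

**Proposition 6.** *Suppose that a bipartite graph with $N$ vertices in each part and $\gamma N^2>0$ edges can be partitioned into at most $p$ triangular matchings. Then, for every $\varepsilon>0$,*

$$K(p,\varepsilon)\ge\gamma N^2\Big(\frac{\gamma}{2\varepsilon}-1\Big).$$

We apply it to the nearly complete graphs of Alon, Moitra and Sudakov [1], which build on a construction of Fox and Loh [10].

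**Theorem 4.** *There is an absolute constant $c_2$ such that, for every $0<\delta<1/2$, all $p\ge p_0(\delta)$ and all $0<\varepsilon\le1/2-\delta$,*

$$K(p,\varepsilon)\ge\frac{p^{\,2-c_2/\log\log p}}{\varepsilon}.$$

For instance, for large $p$ there is a dataset on which any $p^{1.99}$ cuts leave specificity above $0.49$. Using no cut at all gives at most $0.5$.

Finally, the saving in Theorem 2 requires looking at several attributes together.

**Proposition 7.** *Let $\varepsilon<1/8$, and let $C$ be a cut set with $spec(C)\le\varepsilon$ for every distribution on $[0,1]^p$ with uniform marginals. Then $|C|\ge p^2/(16\varepsilon)-p/2$.*

## 6 Discussions and Conclusion

In the worst case, preserving all interval patterns to within $\varepsilon$ takes $p^{2-o(1)}/\varepsilon$ cuts, for any $\varepsilon$ bounded away from $1/2$. Equal-frequency binning is asymptotically optimal at fine resolution. At a fixed resolution, an anytime multivariate rule beats it by an unbounded factor.

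The exact size of this factor remains open. By Propositions 4 and 6, it is governed by the least number of triangular matchings that partition a dense graph. Goel, Kapralov and Khanna [13] found a correspondence of a similar kind between matching sparsifiers and induced matchings. A bound $K(p,\varepsilon)\le p^2/s$ forces $p\ge N\sqrt{4\varepsilon s}$ for every graph of density $4\varepsilon$ on $N+N$ vertices that is partitioned into $p$ induced matchings. Hence a saving larger than $2^{O(\log^*p)}$ for every fixed $\varepsilon$ would improve on what Fox's bound gives for dense Ruzsa–Szemerédi graphs. In the other direction, any better dense construction improves Theorem 4 through Proposition 6.

Our results count cuts and not running time. We have no faster way to execute line 4 than to search $\mathcal D_C$, whose size is exponential in $p$. The gain in Theorem 2 is asymptotic and far too small to be seen in experiments. Since the hard datasets have highly dependent attributes, it would be useful to know which weak dependence assumptions give the nearly linear behavior of the uniform distribution [7].

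## A Appendix - Proofs

### A.1 Proof of Proposition 1

*Proof.* Put $\rho=\varepsilon/(2p)$. Fix an attribute $k$, and let $F=\{\mu(m_k<v): v\in\mathbb R\}$, a finite set containing $0$ and $1$. For $0\le j\le1/\rho$, let $f_j$ be the least element of $F$ that is at least $j\rho$. Add a cut realizing each $f_j\notin\{0,1\}$. This uses at most $2p/\varepsilon$ cuts per attribute.

If $f\in F$ and $j=\lfloor f/\rho\rfloor$, then $0\le f-f_j<\rho$. So each face of a pattern can be moved to a cut or to infinity across weight less than $\rho$. The $2p$ faces cost at most $\varepsilon$ in total.

In the tie-free case, put $b=\lceil p/\varepsilon\rceil$. There are at most $p(b-1)<p^2/\varepsilon$ cuts, and each bin holds at most $|\mathcal G|/b+1$ objects. Moving each face to the nearer end of its bin, in rank, crosses at most half that many objects. The error is at most $p/b+p/|\mathcal G|$. □

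### A.2 Proof of Proposition 2

*Proof.* Let $g\in ext(c)\setminus A$. Since $A$ is an extent, there is an attribute $k$ for which $m_k(g)$ lies outside $[\min m_k[A],\max m_k[A]]$. By minimality of $c$, the value $m_k(g)$ lies in the border bin that contains this minimum or maximum. That bin is mixed, so $g\in border(c)$. The empty extent is matched exactly by the empty pattern.

Now let $C'$ contain $C$, let $c'\in\mathcal D_{C'}$ be nonempty, and let $c$ be the smallest pattern of $\mathcal D_C$ containing $c'$. Each border bin of $c'$ lies in the corresponding border bin of $c$, and a bin containing a mixed bin is mixed. Hence $border(c')\subseteq border(c)$. □

### A.3 Proof of Proposition 3

We begin with a counting lemma.

**Lemma 1.** *Let $J$ be a bin of weight $w$ that occurs during the run, and let $h>0$. Among $J$ and the bins later created inside it, at most $2w/h$ are mixed and have weight at least $h$.*

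*Proof.* Two such bins are disjoint or nested. If they are distinct and nested, the smaller has at most half the weight of the larger. So those with weight in $[2^jh,2^{j+1}h)$ are pairwise disjoint, and there are at most $w/(2^jh)$ of them. Sum over $j\ge0$. □

*Proof of Proposition 3.* A round splits at most $3p$ bins, so it adds at most $6p$ cuts. Suppose that a mixed bin of weight $h>0$ remains after $T$ rounds. In every round, line 3 then split a mixed bin of the same attribute with weight at least $h$. Lemma 1 applied to $\mathbb R$ gives $T\le2/h$. A pattern has at most $2p$ border bins, so the width is at most $4p/T$. □

### A.4 Proof of Proposition 4

*Proof.* Call the bins present after round $T$ *base bins*. Mixed base bins have weight at most $2/T$. Let $y_1,\dots,y_T$ be the patterns chosen in rounds $T+1,\dots,2T$. Their borders and border bins are taken at the moment they are chosen. By Proposition 2, each of these borders has weight greater than $\varepsilon$.

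Call a bin *heavy* if it is mixed and has weight at least $\varepsilon/(4p)$. The mixed border bins of $y_t$ that are not heavy have total weight at most $\varepsilon/2$. So the set $\Gamma_t$ of objects of $ext(y_t)$ lying in a heavy border bin has $\mu(\Gamma_t)>\varepsilon/2$. For each $g\in\Gamma_t$, fix a side of $y_t$ whose border bin is heavy and contains $g$. Let $B(g,t)$ be the base bin containing that border bin. It is mixed.

By Lemma 1, a mixed base bin contains at most $16p/(\varepsilon T)$ heavy bins over the whole run. Each of them is a border bin of at most one $y_t$, because line 5 splits it at once. Therefore:

$$\text{a base bin has the form }B(g,t)\text{ for at most }16p/(\varepsilon T)\text{ values of }t.\tag{1}$$

Draw $g_1,\dots,g_T$ independently from $\mu$. Define a bipartite graph on two copies of $\{1,\dots,T\}$. Join $j$ to $t$ if $g_j\in\Gamma_t$ and at most three other draws fall in $B(g_j,t)$. Given $g_j\in\Gamma_t$, the expected number of other draws in this bin is less than $2$. By Markov's inequality, the second condition holds with probability at least $1/2$. The expected number of edges thus exceeds $\varepsilon T^2/4$. Fix an outcome with more than this many edges.

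Each edge comes with a side and a base bin. By (1), at most $64p/(\varepsilon T)$ edges share a given side and base bin. So the edges of one side can be divided into at most $64p/(\varepsilon T)$ classes, each using every base bin at most once. There are at most $128p^2/(\varepsilon T)$ classes in all.

Once the side is fixed, either endpoint of an edge determines its base bin. Hence each class is a matching. List its edges by increasing base bin for a right side, and by decreasing base bin for a left side. Let $(j,t)$ and $(j',t')$ be in the class, and suppose that $(j,t')$ is an edge of the graph. Then $g_j\in ext(y_{t'})$, so the base bin of $g_j$ does not lie beyond the base bin containing the border bin of $y_{t'}$ on this side. Thus $(j,t)$ does not come after $(j',t')$, and the matching is triangular. □

### A.5 Proof of Theorem 1

Let $E\subseteq X\times Y$ be the graph, and fix a triangular order on each matching $M_i$ of the partition. Let $f=(x,y)$ be a uniformly random edge, and let $\iota$ be the index of its matching. For partitions $\mathcal P$ of $X$ and $\mathcal Q$ of $Y$, let $A$ and $B$ be the parts containing $x$ and $y$. Define

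$$\Phi(\mathcal P,\mathcal Q)=I(A;B)+I(A;\iota)+I(B;\iota),$$

where $I$ is mutual information in natural units.

Any two of $x,y,\iota$ determine $f$, so each pair has joint entropy $\ln|E|\ge\ln(N^2/D)$. Hence $I(x;y)\le\ln D$, and $I(x;\iota)$ and $I(y;\iota)$ are at most $2\ln D$. By data processing,

$$0\le\Phi\le5\ln D.\tag{2}$$

**Lemma 2.** *Suppose that $\mathcal P$ and $\mathcal Q$ have at most $\kappa$ parts each, and that $N\ge10^4D^2\kappa$. Then they have refinements $\mathcal P'$ and $\mathcal Q'$, with at most $\kappa\,2^{10^{16}D^{10}\kappa^4}$ parts each, such that $\Phi(\mathcal P',\mathcal Q')\ge\Phi(\mathcal P,\mathcal Q)+1/144$.*

*Proof.* Put $\eta=1/100$, $H=\kappa D^2/\eta$ and $\zeta=\eta^2/(DH^2)$. Then $H/N\le\eta$ and $\zeta^{-2}=10^{16}D^{10}\kappa^4$.

**Resampling the endpoints.** Given $f$, draw two edges of $M_\iota$ independently. The edge $f_1$ is uniform among those with left endpoint in $A$. The edge $f_2$ is uniform among those with right endpoint in $B$. Let $\tilde x$ be the left endpoint of $f_1$, and $\tilde y$ the right endpoint of $f_2$.

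Call $f$ *typical* if both draws are made from at least $N/H$ edges. The number of edges that are not typical is at most

$$2\kappa\cdot DN\cdot N/H=2\eta N^2/D\le2\eta|E|.$$

Using the order of $M_\iota$, put $u=\Pr(f_1\ge f\mid f)$ and $v=\Pr(f_2\le f\mid f)$. Given $(\iota,A)$, the edge $f$ is uniform on the set from which $f_1$ is drawn. If this set has size $r$, then $u$ is uniform on $\{1/r,2/r,\dots,1\}$. Since $r!\ge(r/e)^r$, we get $\mathbb E\ln u\ge-1$. In the same way, $\mathbb E\ln v\ge-1$. By Jensen's inequality,

$$\Pr(f_2\le f\le f_1)=\mathbb E[uv]\ge e^{-2}.$$

For typical $f$, we have $\Pr(f_1=f\mid f)\le H/N\le\eta$. So the event

$$W=\{f\text{ is typical and }f_2\le f<f_1\}$$

has probability at least $e^{-2}-3\eta$.

**Refining the partitions.** Given partitions of $X$ and $Y$, let $\rho(a,b)$ be the edge density between the parts containing $a$ and $b$. We refine $\mathcal P,\mathcal Q$ to $\mathcal P',\mathcal Q'$ so that

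$$\Big|\sum_{(a,b)\in U\times V}\big(\mathbf 1_E(a,b)-\rho(a,b)\big)\Big|\le\zeta N^2\quad\text{for all }U\subseteq X,\ V\subseteq Y.\tag{3}$$

This is the weak regularity lemma [11]. If $U,V$ violate (3), refine by $U$ and $V$. By Cauchy–Schwarz and Pythagoras, the mean of $\rho^2$ increases by more than $\zeta^2$. This happens at most $\zeta^{-2}$ times, and each time the number of parts at most doubles.

Let $Z$ be the set of pairs of parts in $\mathcal P'\times\mathcal Q'$ with density less than $\eta/D$. Let $(A',B')$ be the pair containing $(x,y)$, with law $\tau$. Let $\sigma$ be the law of the pair containing $(\tilde x,\tilde y)$. The pairs in $Z$ hold at most $\eta N^2/D$ edges, so $\tau(Z)\le\eta$.

Fix a typical $f$. Let $U$ be the set of left endpoints of the edges of $M_\iota$ after $f$. Let $V$ be the set of right endpoints of the edges of $M_\iota$ up to and including $f$. Since $M_\iota$ is triangular, $U\times V$ contains no edge. By (3), the number of pairs in $U\times V$ with $\rho\ge\eta/D$ is at most

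$$\zeta N^2D/\eta=\eta N^2/H^2.$$

Given $f$, each of them equals $(\tilde x,\tilde y)$ with probability at most $H^2/N^2$. On $W$ we have $(\tilde x,\tilde y)\in U\times V$. Hence $\sigma(Z)\ge\Pr(W)-\eta$, and the total variation distance satisfies

$$d_{TV}(\sigma,\tau)\ge e^{-2}-5\eta>1/12.\tag{4}$$

**Measuring the increment.** The new parts $A',B'$ determine the old parts $A,B$. We have

$$\sigma(A',B')=\sum_\iota\Pr(\iota,A,B)\Pr(A'\mid A,\iota)\Pr(B'\mid B,\iota).$$

Compare $\sigma$ and $\tau$ with the law

$$\pi(A',B')=\sum_\iota\Pr(\iota,A,B)\Pr(A'\mid A)\Pr(B'\mid B).$$

Direct expansion gives

$$KL(\tau\,\|\,\pi)=I(A';B')-I(A;B)=:\Delta_1.$$

Keeping $\iota$ as an extra coordinate and applying data processing gives

$$KL(\sigma\,\|\,\pi)\le I(A';\iota\mid A)+I(B';\iota\mid B)=:\Delta_2.$$

By the chain rule, $\Delta_1+\Delta_2=\Phi(\mathcal P',\mathcal Q')-\Phi(\mathcal P,\mathcal Q)$. By (4) and Pinsker's inequality,

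$$1/12\le\sqrt{\Delta_1/2}+\sqrt{\Delta_2/2}\le\sqrt{\Delta_1+\Delta_2}.\qquad\square$$

*Proof of Theorem 1.* Start from the trivial partitions with $\kappa_0=1$. Apply Lemma 2 as long as its hypothesis holds, with $\kappa_{j+1}=\kappa_j2^{10^{16}D^{10}\kappa_j^4}$.

Put $z_0=10^{16}D^{10}$ and $z_{j+1}=2^{2^{z_j}}$. By induction $\kappa_j\le z_j$, since $z_j2^{z_j^5}\le z_{j+1}$. By (2), the hypothesis fails for some $j\le720\ln D$. Then $N<10^4D^2\kappa_j\le z_j^2\le z_{j+1}$. Therefore

$$\log^*N\le\log^*z_0+2(j+1)=O(\log D).\qquad\square$$

### A.6 Proof of Theorem 2

*Proof.* Take $c_1=1/(6c_0)$ and $T=\lfloor p/(2S)\rfloor$. For large $p$, we have $T\ge p/(4S)\ge\log p$. The first $2T$ rounds use at most $6p^2/S$ cuts. If the algorithm stops earlier, the width is $0$.

Suppose that the width after $2T$ rounds exceeds $1/S$. Proposition 4 gives a graph on $T+T$ vertices with more than $T^2/(4S)$ edges. It is partitioned into at most $128p^2S/T\le2^{11}S^3T$ triangular matchings. Theorem 1 with $D=2^{11}S^3$ yields

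$$\log^*p-1\le\log^*T\le c_0(11+3c_1\log^*p)=11c_0+\tfrac12\log^*p.$$

This is false for large $p$. The bound on $K$ follows from Proposition 2, because $1/S\le\varepsilon$ for large $p$. □

### A.7 Proof of Proposition 5

*Proof.* 1. After reindexing, the cuts between consecutive values are exactly the relevant cuts. A bin is mixed exactly when it has a relevant cut in its interior. Thus $border(c)=ext(c)\setminus ext(core(c))$. The uniform distributions on $\mathcal G$ and $\mathcal G^-$ are both at most $2\mu$. This proves the bound on $\overline{accuracy}$.

A nonempty relevant extent $A$ is an extent of the reindexed dataset, and it is the extent of the bounding box of its positives. So the smallest pattern of $\mathcal D_C$ covering $A$ is `cotp`. Proposition 2 now gives the bound on $spec^+$.

2. Every extent contains both copies of an object or neither. An extent with more positives therefore has more negatives, so every extent is relevant. Also, every extent of $\mathcal D_C$ is the extent of a `cotp` pattern of $\mathcal D_C$. Hence $spec^+(C)=spec(C)$.

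Every value of an attribute except the smallest is a relevant cut. So $\overline{accuracy}(C)$ is the largest border weight of a `cotp` pattern. The covering patterns in Proposition 2 are `cotp`, which gives $spec(C)\le\overline{accuracy}(C)$. □

### A.8 Proof of Theorem 3

We first give a lemma that is used for both Theorem 3 and Proposition 6.

A *frame* consists of finite nonempty sets $X$ and $Y$, maps $a_k:X\to\mathbb Z$, and bounds $l_k(y)<u_k(y)$ in $\mathbb Z\cup\{\pm\infty\}$, for $y\in Y$ and $1\le k\le p$. A pair $(x,y)$ is a *contact at* $(k,j)$ if

$$j=a_k(x)\in\{l_k(y),u_k(y)\}\quad\text{and}\quad l_h(y)<a_h(x)<u_h(y)\ \text{ for all }h\ne k.$$

**Lemma 3.** *Suppose that a frame has a set of $R\ge1$ contacts, of which at most $\lambda$ are at any given $(k,j)$. Then, for every $\varepsilon>0$, there are arbitrarily large tie-free datasets with $p$ attributes on which $spec(C)\le\varepsilon$ implies*

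$$|C|\ge\frac R\lambda\Big(\frac{R}{2|X||Y|\varepsilon}-1\Big).\tag{5}$$

*Proof.* Define a distribution on $\mathbb R^p$ as follows. Draw $x$ uniformly from $X$, and put $m_k=a_k(x)+U_k$, with $U_1,\dots,U_p$ independent and uniform on $(0,1)$.

Fix $C$. Let $t_{k,j}$ be the number of cuts of $C_k$ in $(j,j+1)$. They divide this interval into $t_{k,j}+1$ pieces. Choose a longest piece, and let $\theta_{k,j}$ be its midpoint. Put $\theta_{k,\pm\infty}=\pm\infty$. For $y\in Y$, define

$$d_y=\prod_{k=1}^p\big(\theta_{k,l_k(y)},\ \theta_{k,u_k(y)}\big).$$

Let $(x,y)$ be a contact at $(k,j)$, and let $c\in\mathcal D_C$. Condition on $x$. Membership in $d_y$ then depends only on the side of $\theta_{k,j}$ on which $m_k$ falls. With probability at least $1/(t_{k,j}+1)$, the value $m_k$ falls in the chosen piece. Given this event and the other attributes, membership in $c$ is determined, while membership in $d_y$ is a fair coin. So, given $x$, the two patterns disagree with probability at least $1/(2(t_{k,j}+1))$.

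Sum over the contacts of $y$, and then average over $y$. The sum of $t_{k,j}$ over the $R$ contacts is at most $\lambda|C|$. By Cauchy–Schwarz,

$$spec(C)\ge\frac1{2|X||Y|}\sum_{\text{contacts}}\frac1{t_{k,j}+1}\ge\frac{R^2}{2|X||Y|\,(R+\lambda|C|)}.$$

Only finitely many values of $|C|$ violate (5), and for each of them the right-hand side is strictly greater than $\varepsilon$.

It remains to pass to datasets. Symmetric differences of two boxes in $\mathbb R^p$ form a class of finite VC dimension. By [19], their frequencies in an independent sample converge to their probabilities uniformly, almost surely. So the strict inequalities persist for all sufficiently large samples. These samples are almost surely tie-free. □

*Proof of Theorem 3.* Put $L=\lceil p^{1/(n-2)}\rceil$. The cube $\{-L,\dots,L\}^n$ has at least $(2L)^n\ge2p\cdot nL^2$ nonzero points. Their squared Euclidean norms take at most $nL^2$ values. Hence it contains $2p$ distinct vectors $\pm s_1,\dots,\pm s_p$ of the same norm. In particular,

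$$|\langle s_h,s_k\rangle|<\langle s_h,s_h\rangle\quad\text{for }h\ne k.\tag{6}$$

Put $M=\lceil2nL/\delta\rceil$, and take

$$X=\{1,\dots,M\}^n,\qquad Y=\{L+1,\dots,M-L\}^n.$$

Let $a_k(x)$ be the rank of $x$ when $X$ is sorted by increasing $\langle s_k,x\rangle$, with ties broken arbitrarily. Put $l_k(y)=a_k(y-s_k)$ and $u_k(y)=a_k(y+s_k)$.

By (6), all the pairs $(y\pm s_k,y)$ are contacts. There are $R=2p|Y|$ of them. Since $a_k$ is injective, at most two of them are at any $(k,j)$. Lemma 3 with $\lambda=2$ gives

$$|C|\ge\frac{|Y|}{|X|}\cdot\frac{p^2}{\varepsilon}\cdot\Big(1-\frac{\varepsilon|X|}{p}\Big).$$

We have $|Y|/|X|=(1-2L/M)^n\ge1-\delta$. Moreover, $M\le3nL/\delta$ and $L\le2p^{1/(n-2)}$. So the hypothesis on $\varepsilon$ gives

$$|X|\le(6n/\delta)^n\,p^{\,1+2/(n-2)}\le\delta p/\varepsilon.$$

Thus $|C|\ge(1-\delta)^2p^2/\varepsilon\ge(1-2\delta)p^2/\varepsilon$. □

### A.9 Proof of Proposition 6

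*Proof.* Let the matchings be $M_1,\dots,M_p$, some of them possibly empty. We build a frame on the two parts $X,Y$ of the graph. List $M_k$ in triangular order as $(x_1,y_1),\dots,(x_r,y_r)$, and put $a_k(x_i)=u_k(y_i)=i$. For vertices not covered by $M_k$, put $a_k(x)=0$ and $u_k(y)=+\infty$. Put $l_k(y)=-\infty$ throughout.

By triangularity, every edge $(x,y)\notin M_k$ satisfies $a_k(x)<u_k(y)$. So the $i$-th edge of $M_k$ is a contact at $(k,i)$. Apply Lemma 3 with $R=\gamma N^2$ and $\lambda=1$. □

### A.10 Proof of Theorem 4

*Proof.* The graph below is a bipartite form of the one in [1, Sec. 2.1]. We verify directly the partition that we need.

Put $q=\lfloor(\log p)^{1/6}\rfloor$ and $n=\lfloor\log p/\log(16q)\rfloor$. For large $p$, we have $n\ge q^5$ and $q\ge1/\delta$. Let $X$ and $Y$ be copies of $\{1,\dots,q\}^n$, and put $N=q^n$. Let $\omega$ be the mean of $\|x-y\|^2$ over $X\times Y$. Join $x$ to $y$ when

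$$\big|\,\|x-y\|^2-\omega\,\big|\le n.$$

For a uniform pair, $\|x-y\|^2$ is a sum of $n$ independent terms in $[0,q^2]$. By Chebyshev's inequality, the density is $\gamma\ge1-q^4/(4n)\ge1-\delta$.

The number of vectors $v\in\mathbb Z^n$ with $\|v\|^2\le2n$ is at most

$$\sum_{v\in\mathbb Z^n}e^{(2n-\|v\|^2)/4}\le\big(\sqrt e\,(1+2\sqrt\pi)\big)^n\le8^n.$$

So $X$ can be colored greedily with at most $8^n$ colors, so that distinct points of the same color have squared distance greater than $2n$. Classify the edges $(x,y)$ by the difference $s=y-x$ and the color of $x$. There are at most $(16q)^n\le p$ classes, and each is a matching.

List a class by non-increasing $\langle s,x\rangle$. If $i>j$, then $\langle s,x_j-x_i\rangle\ge0$. Hence

$$\|y_j-x_i\|^2=\|s+(x_j-x_i)\|^2\ge\|s\|^2+\|x_j-x_i\|^2>(\omega-n)+2n.$$

So $(x_i,y_j)$ is not an edge, and the matching is triangular.

Since $\gamma\ge1/2$ and $\gamma-2\varepsilon\ge\delta$, Proposition 6 gives $K(p,\varepsilon)\ge\delta N^2/(4\varepsilon)$. Finally, $(16q)^{n+1}>p$ and $n=O(\log p/\log\log p)$. Therefore

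$$N>\frac{p}{16^{\,n+1}q}=p^{\,1-O(1/\log\log p)}.$$

The factor $\delta/4$ is absorbed once $p\ge p_0(\delta)$. □

### A.11 Proof of Proposition 7

*Proof.* Put $b=2|C|/p$, and let $Q$ be the set of attributes with at most $b$ cuts. Then $|Q|\ge p/2$. Put

$$h=\min\Big(\frac1{2(b+1)},\ \frac1{2p}\Big).$$

For each $k\in Q$, choose an open interval $J_k\subseteq(1/2,1)$ of length $h$ that contains no cut of $C_k$. Spread mass $h$ uniformly over the box with $m_k\in J_k$ and all other attributes in $(0,1/2)$.

So far, every marginal has density at most $1$: it is $1$ on $J_k$, and at most $2h|Q|\le1$ on $(0,1/2)$. The missing parts of the marginals all have mass $1-h|Q|$. Add their product, normalized to this mass. The result is a distribution with uniform marginals.

Let $d$ require $m_k$ to be below the midpoint of $J_k$ for every $k\in Q$. On the $k$-th box, $d$ contains exactly the lower half in direction $k$, while membership in any $c\in\mathcal D_C$ does not depend on $m_k$. Hence

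$$spec(C)\ge\frac{h|Q|}{2}\ge\min\Big(\frac{p^2}{8(2|C|+p)},\ \frac18\Big).$$

Since $spec(C)\le\varepsilon<1/8$, we obtain $2|C|+p\ge p^2/(8\varepsilon)$. □
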